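# Approximation Thresholds for Metric Single Allocation Hub Covering with a Relaxed Cover Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single allocation hub covering problem (HCoP) asks for the fewest hubs such that no origin-destination path is longer than a cover radius $\beta$. We study how many hubs, relative to this optimum, a polynomial algorithm needs if it may use paths of length $\lambda\beta$. Costs are metric, each of the $n$ nodes may become a hub, and the discount factor is any fixed rational $\alpha\in(0,1]$.

We give explicit thresholds $\lambda_1<\lambda_2<\lambda_3$ at which the factors $O(\log n)$, $O(\log\log n)$ and $2$ become achievable. Unless NP has quasi-polynomial algorithms, all three thresholds are exact: no polylogarithmic factor is possible below $\lambda_1$, no factor $o(\log n)$ below $\lambda_2$, and no factor $o(\log\log n)$ below $\lambda_3$. For $\alpha=1$ the thresholds are $4/3$, $8/5$ and $5/3$.

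Unless P = NP, $\lambda_3$ is also the best ratio for the single allocation $p$-hub center problem if $Cp$ hubs are allowed, for any constant $C\ge2$. Under the same assumption, the known ratio $5/3$ for $\alpha=1$ and exactly $p$ hubs is best possible.

*Key words:* hub location, hub covering, hub center, approximation algorithms, hardness of approximation

## 1 Introduction

A carrier that promises delivery within a fixed time must decide how many hubs to operate. Each node of its network is allocated to one hub. A shipment travels to the hub of its origin, then on a discounted link to the hub of its destination, and from there to the destination. The *hub covering problem* (HCoP) fixes the longest admissible path $\beta$ and minimizes the number of hubs. The *uncapacitated single allocation $p$-hub center problem* (USApHCP) fixes the number of hubs and minimizes the longest path.

In 1994, Campbell [2] formulated both problems as integer programs. In 2000, Kara and Tansel [13] proved USApHCP to be NP-hard. Ernst et al. [7,8] developed formulations based on hub radii, and Wagner [20] gave covering formulations based on valid and incompatible allocations. Hamacher and Meyer [10] analysed the polyhedron of Wagner's model and solved USApHCP by binary search over HCoP. Every step of their search is itself NP-hard. This raises the question of how much of the trade-off between hubs and path length can be computed in polynomial time.

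In 2016, Chen et al. [3] gave a $5/3$-approximation for USApHCP without discount, and showed that ratios below $4/3$ are NP-hard. Further bounds for this problem and its variants appear in [4,21]. To our knowledge, no matching lower bound was known. Recently, Jaehn and Jost [12] studied hub covering with a prescribed set of potential hubs. With single allocation and a bound on the path length, already feasibility is NP-complete in their model. In the model of [10], which we use, every node may be a hub and feasibility is easy to test.

In this paper we allow paths of length $\lambda\beta$. As $\lambda$ grows, the best achievable factor on the number of hubs passes through four phases: superpolylogarithmic, $\log n$, $\log\log n$ and constant. We locate the three transitions exactly for every discount factor, assuming that NP has no quasi-polynomial algorithms. For USApHCP without discount we show that $5/3$ is optimal unless P = NP. With a proper discount and exactly $p$ hubs, a small gap remains.

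All three algorithms round one linear program. Its aggregated incompatibility constraints give each node a *median radius*, and these radii are pairwise compatible. We combine this with several known ideas:

- filtering [14];
- greedy clustering by increasing radius [11,17];
- covering a cover once more [16];
- guessing the hub of largest radius and balancing a clustering against a star, as in the $5/3$-approximation [3].

The lower bounds for $\lambda_2$ and $\lambda_3$ place hard covering instances at many different radii in one network. One of these instances is a two-layer variant of the construction of Chuzhoy et al. [5], built with the techniques of [6,15].

Section 2 states the main theorem and the linear program. The algorithms are given in Section 3 and the lower bounds in Section 4. Section 5 treats USApHCP, and Section 6 lists open questions.

## 2 Model formulations

Let $V$ be a set of $n\ge2$ nodes with rational metric costs $c_{ij}=c(i,j)$. The discount factor $\alpha\in(0,1]$ is a fixed rational number. An *allocation* is a map $h:V\to V$, and $\mathcal H=h(V)$ is its set of hubs. We put

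$$d_{ij}=c(i,h(i))+\alpha\,c(h(i),h(j))+c(h(j),j),\qquad z(h)=\max_{i,j\in V}d_{ij}.$$

We need not require $h(k)=k$ for hubs $k$. By the triangle inequality, this can be enforced afterwards without increasing any $d_{ij}$. As in the radius formulation [7,10], the maximum includes $i=j$. Our lower bounds use only pairs $i\neq j$, so they hold under either convention.

The optimum $c^*(\beta)$ of HCoP is the least number of hubs of an allocation with $z(h)\le\beta$. It exists if and only if $\beta\ge\alpha\max_{i,j}c_{ij}$ [10, Proposition 1]. The optimum $z^*(p)$ of USApHCP is the least $z(h)$ with at most $p$ hubs. Additional hubs do no harm, so this equals the optimum with exactly $p$ hubs.

### 2.1 Stretch and hub factor

A *$(\lambda,\gamma)$-algorithm* runs in deterministic polynomial time. For every feasible instance of HCoP it returns an allocation with $z(h)\le\lambda\beta$ and at most $\gamma(n)\,c^*(\beta)$ hubs. We call $\lambda$ the *stretch*. Define

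$$\lambda_0=\min\Big\{\frac43,\frac{1+2\alpha}{1+\alpha}\Big\},\qquad \lambda_1=\min\Big\{\frac43,\frac{1+4\alpha}{1+2\alpha}\Big\},\qquad \lambda_2=\min\Big\{2,\frac{16-8\alpha}{7-2\alpha}\Big\},$$

$$\lambda_3=\begin{cases}\dfrac{4+3\alpha+\alpha^2}{2+\alpha+\alpha^2}&\text{if }\alpha<\sqrt2-1,\\[3mm] \dfrac{6+4\alpha}{3+\alpha+\alpha^2+\alpha^3}&\text{if }\alpha>\sqrt2-1.\end{cases}$$

Then $1<\lambda_0\le\lambda_1<\lambda_2<\lambda_3$, and $\lambda_0=\lambda_1=4/3$ for $\alpha\ge1/2$. We write QP for deterministic quasi-polynomial time.

**Theorem 1** *Fix a rational $\alpha\in(0,1]$, a stretch $\lambda\ge1$ and $\varepsilon\in(0,1)$.*

*(a) HCoP has a $(\lambda_1,O(\log n))$-algorithm, a $(\lambda_2,O(\log\log n))$-algorithm and a $(\lambda_3,2)$-algorithm.*

*(b) Unless P = NP, there is no $(\lambda,\gamma)$-algorithm with*

- *$\lambda<\lambda_0$ and $\gamma=O(n^{1-\varepsilon})$, or*
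- *$\lambda<\lambda_2$ and $\gamma=o(\log n)$, or*
- *$\lambda<\lambda_3$ and $\gamma=O(1)$.*

*(c) Unless NP $\subseteq$ QP, there is no $(\lambda,\gamma)$-algorithm with*

- *$\lambda<\lambda_1$ and $\gamma=O\big(2^{(\log n)^{1-\varepsilon}}\big)$, or*
- *$\lambda<\lambda_3$ and $\gamma=o(\log\log n)$.*

Part (a) follows from Propositions 6–8. Parts (b) and (c) follow from Propositions 10, 12 and 14. From now on, costs are scaled so that $\beta=1$.

### 2.2 Ball formulation of HCoP

A *ball* $b=(k,u)$ has a center $k\in V$ and a radius $u\in\{c_{ik}:i\in V\}$. It contains the nodes $i$ with $c_{ik}\le u$. We guess a ball $(k^*,r)$, the *root*, which stands for a hub of largest radius. A ball $(k,u)$ is *valid* if

$$u\le r,\qquad u+\alpha c_{kk^*}\le1-r,\qquad u+\alpha\max_{m\in V}c_{km}\le1.\tag{1}$$

Only roots that are themselves valid are considered, so $r\le1/2$.

There is a variable $y_b$ for each valid ball $b$, and a variable $x_{ib}$ for each node $i$ in $b$. Let $X_i(u)$ be the sum of the $x_{ib}$ over balls of radius at least $u$.

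**HCoP-B:**

$$\text{minimize}\quad\sum_b y_b$$

subject to

$$\sum_b x_{ib}=1\qquad\forall\,i\in V\tag{2}$$

$$0\le x_{ib}\le y_b\qquad\forall\,b,\ i\in b\tag{3}$$

$$y_{(k^*,r)}=1\tag{4}$$

$$X_i(u)+X_j(u')\le1\qquad\text{whenever }(1-\alpha)(u+u')+\alpha c_{ij}>1.\tag{5}$$

In (5), $u$ and $u'$ range over the radii of valid balls, so the program has polynomial size. Constraint (5) aggregates incompatible allocations in the spirit of [20], but on both sides at once.

**Proposition 2** *For some root, HCoP-B has a solution of value $c^*(1)$.*

**PROOF.** Take an optimal allocation $h$. Let $r_k$ be the largest cost between hub $k$ and a node allocated to it. Then $r_k+r_m+\alpha c_{km}\le1$ for all hubs $k,m$. Choose a largest ball $(k,r_k)$ as the root.

All balls $(k,r_k)$ satisfy the first two conditions in (1). The third holds because $\alpha c_{km}\le\alpha c_{k,h(m)}+r_{h(m)}$ for every node $m$. Finally, $h(i)=k$ and $h(j)=m$ imply

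$$\alpha c_{ij}\le\alpha(r_k+r_m)+\alpha c_{km}\le1-(1-\alpha)(r_k+r_m).$$

Hence the 0-1 vector describing $h$ satisfies (2)–(5). $\square$

## 3 Rounding algorithms for HCoP

### 3.1 Median radii

Solve HCoP-B for all roots and keep a solution $(x,y)$ of least value $\bar p$. Then $1\le\bar p\le c^*(1)$.

The *median radius* $\mu_j$ of node $j$ is the largest radius $u$ with $X_j(u)>1/2$. Let $F_j$ be the set of valid balls that contain $j$ and have radius at most $\mu_j$. For a parameter $\theta\in\{1,1+\alpha\}$ define

$$f_r(t)=1-r+\theta t,\qquad g_r(t)=t+\frac{1-r-t}{\alpha}.\tag{6}$$

Both functions decrease in $r$. In $t$, the first is increasing and the second is nonincreasing. They will bound the cost of reaching $k^*$ through a nearby hub and directly, respectively.

**Lemma 3** *For all $i,j\in V$ we have $\mu_j\le r$ and*

$$\sum_{b\in F_j}y_b\ge\tfrac12,\tag{7}$$

$$\alpha c_{ij}\le1-(1-\alpha)(\mu_i+\mu_j),\tag{8}$$

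$$c_{jk^*}\le g_r(\mu_j).\tag{9}$$

**PROOF.** By the maximality of $\mu_j$, the variables $x_{jb}$ with radius greater than $\mu_j$ sum to at most $1/2$. With (2) and (3) this gives (7). It also shows that $j$ lies in a valid ball of radius exactly $\mu_j$, so (1) gives $\mu_j\le r$ and (9). Since $X_i(\mu_i)+X_j(\mu_j)>1$, constraint (5) gives (8). $\square$

**Lemma 4** *For $K\subseteq V$ one can find in polynomial time a set of at most $2\bar p\,(1+\ln(1+|K|/\bar p))$ balls that meets $F_j$ for every $j\in K$.*

**PROOF.** By (7) and averaging, some ball lies in at least a fraction $1/(2\bar p)$ of the sets not yet met. After $\lceil2\bar p\ln(1+|K|/\bar p)\rceil$ greedy steps, at most $\bar p$ sets remain. Take one ball from each of them. $\square$

Table 1 lists the critical radii. The same values are used in the algorithms and in the lower bounds.

| Row | Range | $\lambda^*$ | $\theta$ | $\kappa$ | $r_0$ | $t_0$ | $t_1$ |
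|---|---|---|---|---|---|---|---|
| I | $\alpha>\frac12$ | $\lambda_2$ | $1$ | $3$ | $\frac{3-2\alpha}{7-2\alpha}$ | $\frac{4-4\alpha}{7-2\alpha}$ | $t_0$ |
| II | $\alpha>\sqrt2-1$ | $\lambda_3$ | $1+\alpha$ | $2+2\alpha$ | $\frac{3-\alpha^2}{2(3+\alpha+\alpha^2+\alpha^3)}$ | $\frac{3-\alpha-2\alpha^2}{2(3+\alpha+\alpha^2+\alpha^3)}$ | $t_0$ |
| III | $\alpha<\sqrt2-1$ | $\lambda_3$ | $1+\alpha$ | $2+2\alpha$ | $\frac1{2+\alpha+\alpha^2}$ | $\frac{1-\alpha^3}{1+\alpha^2}\,r_0$ | $r_0$ |

Table 1: Critical radii

**Lemma 5** *In each row of Table 1 the following holds.*

*(a) We have $0\le t_0<r_0<1/2$, $1+\kappa r_0=\lambda^*$ and $f_{r_0}(t_0)=g_{r_0}(t_0)$. The minimum of $f_{r_0}+g_{r_0}$ on $[t_0,r_0]$ equals $\lambda^*$ and is attained at $t_1$.*

*(b) Let $r>r_0$ and $J=\{j:\mu_j\le t_1\}$. Suppose that $h(j)=k^*$ for $j\notin J$, and that $c(j,h(j))+\alpha c(h(j),k^*)\le f_r(t_1)$ for $j\in J$. Then $d_{ij}\le\lambda^*$ whenever $i$ or $j$ lies outside $J$.*

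**PROOF.** (a) The first two claims follow by substitution. The functions $f_r$ and $g_r$ agree at $t=(1-r)(1-\alpha)/(1-\alpha+\alpha\theta)$, which is $t_0$ for $r=r_0$. Their sum has slope $\theta+1-1/\alpha$. This is positive in rows I and II and negative in row III, so the minimum is at $t_1$.

In rows I and II, $f_{r_0}(t_0)$ equals $\frac{8-4\alpha}{7-2\alpha}$ and $\frac{3+2\alpha}{3+\alpha+\alpha^2+\alpha^3}$, respectively. In both cases this is $\lambda^*/2$. In row III, $f_{r_0}(r_0)=(2+2\alpha+\alpha^2)r_0$ and $g_{r_0}(r_0)=(2+\alpha)r_0$, with sum $\lambda^*$.

(b) By (9), $d_{ij}$ is at most $f_r(t_1)+g_r(t_1)$ or $2g_r(t_1)$. Replace $r$ by $r_0$, and use (a) and $g_{r_0}(t_1)\le f_{r_0}(t_1)$. $\square$

### 3.2 Three roundings

**Proposition 6** *HCoP has a $(\lambda_1,O(\log n))$-algorithm.*

**PROOF.** Apply Lemma 4 to $V$, and allocate each node $j$ to the center of a chosen ball in $F_j$. This opens $O(\bar p\log n)$ hubs.

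Let $j,j'$ use the balls $(k,u),(k',u')$. The third condition in (1) gives $d_{jj'}\le1+u'\le1+r$. The second gives $d_{jj'}\le2-2r$. By (8),

$$d_{jj'}\le(1+\alpha)(\mu_j+\mu_{j'})+\alpha c_{jj'}\le1+2\alpha(\mu_j+\mu_{j'})\le1+4\alpha r.$$

With $\kappa=\min\{1,4\alpha\}$ we obtain

$$z(h)\le\min\{1+\kappa r,\ 2-2r\}\le\frac{2+2\kappa}{2+\kappa}=\lambda_1.\qquad\square$$

**Proposition 7** *HCoP has a $(\lambda_2,O(\log\log n))$-algorithm.*

**PROOF.** Let $K$ be the hub set from Proposition 6. Applying Lemma 4 to $K$ yields $O(\bar p\log\log n)$ balls. If $j$ was allocated to $k\in K$, take a newly chosen ball $(m,v)\in F_k$ and put $h(j)=m$. Then $c_{jm}\le\mu_j+v$. By (1),

$$c(j,h(j))+\alpha c(h(j),k^*)\le1-r+\mu_j\qquad\text{and}\qquad z(h)\le1+3r.$$

The first inequality implies $z(h)\le2$, which settles $\alpha\le1/2$.

For $\alpha>1/2$ use row I. If $r\le r_0$, then $z(h)\le1+3r_0=\lambda_2$. Otherwise reallocate all nodes with $\mu_j>t_1$ to $k^*$. Two nodes that were not reallocated have $d_{ij}\le2f_r(t_1)\le\lambda_2$. Lemma 5(b) covers the other pairs. $\square$

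The last rounding uses row II or III, according to $\alpha$.

**Algorithm Cluster($t$)**

*Input:* Root $(k^*,r)$, radii $\mu_j$, sets $F_j$, threshold $t$.

*Output:* An allocation $h$.

*Steps:*

(1) Let $J=\{j:\mu_j\le t\}$. Allocate all nodes outside $J$ to $k^*$.

(2) Scan $J$ in order of nondecreasing $\mu_j$. If $F_j$ meets $F_i$ for a hub $i$ opened earlier in this scan, put $h(j)=i$. Otherwise open $j$ and put $h(j)=j$.

**Proposition 8** *Run Cluster($t$) with $t=r$ if $r\le r_0$, and with $t=t_1$ otherwise. This is a $(\lambda_3,2)$-algorithm.*

**PROOF.** The hubs opened in step (2) have disjoint sets $F_i$. By (7) there are at most $2\bar p$ of them. If $t=r$, then $J=V$ and no other hub is used. If $t<r$, the root lies in none of these sets. By (4) there are then at most $2(\bar p-1)$ hubs besides $k^*$.

Let $j\in J$ and $i=h(j)$. Both nodes lie in a ball of $F_i$, so $c_{ji}\le2\mu_i$. By (9),

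$$c_{ji}+\alpha c_{ik^*}\le2\mu_i+\alpha g_r(\mu_i)=f_r(\mu_i)\le f_r(t).\tag{10}$$

For $j,j'\in J$ with hubs $i,i'$, inequality (8) and $t\le r_0$ give

$$d_{jj'}\le2\mu_i+2\mu_{i'}+\alpha c_{ii'}\le1+(1+\alpha)(\mu_i+\mu_{i'})\le1+\kappa r_0=\lambda_3.$$

Other pairs exist only if $r>r_0$. They are covered by (10) and Lemma 5(b). $\square$

## 4 Lower bounds for HCoP

Each reduction starts from a 3SAT formula of size $\nu$. If the formula is satisfiable (the *yes case*), the instance has an allocation with $z(h)\le1$ and few hubs. Otherwise (the *no case*), every allocation with $z(h)\le\lambda$ has many hubs. The ratio of the two numbers is the *gap*. A $(\lambda,\gamma)$-algorithm with $\gamma$ below the gap would decide satisfiability.

We use two published results.

**Label cover** [1,9,18]. For each integer $Q\ge2$, the formula can be transformed in time $\nu^{O(\log Q)}$ into

- a regular bipartite graph $(X,E)$ of degree $Q^{O(1)}$,
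- a label set $\Sigma$ with $2\le|\Sigma|\le Q^{O(1)}$, and
- a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(x,y)$.

Labels $a$ at $x$ and $a'$ at $y$ *satisfy* $e$ if $\pi_e(a)=a'$. In the yes case, a labeling $\sigma$ satisfies all edges. In the no case, no labeling satisfies more than a fraction $1/Q$. (For regularity, take three copies of each clause and five of each variable in the 3SAT-5 instances of [9] before applying parallel repetition.)

**Set cover** [19]. For some constant $\eta>0$, the formula can be transformed in polynomial time into an integer $k_0$ and a set system $(U,\mathcal S)$ with $\bigcup\mathcal S=U$. In the yes case, $k_0$ sets cover $U$. In the no case, more than $\eta k_0\log\nu$ sets are needed.

Suppose that, in the no case of label cover, vertices receive lists of at most $\ell$ labels. Choosing labels from the lists at random shows that at most a fraction $\ell^2/Q$ of the edges have a satisfying pair in their lists. By regularity, three quarters of the vertices span at least half of the edges. Hence:

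**(L)** *In the no case with $Q>2\ell^2$, let at least three quarters of the vertices have lists of at most $\ell$ labels. Then some edge between two of these vertices has no satisfying pair in its lists.*

### 4.1 Stretch below $\lambda_1$

Consider $N$ disjoint, possibly empty *groups* of *options*, with a symmetric *conflict* relation between options of different groups. A conflict between $v$ and $w$ is *strong* if each of the two conflicts with all options in the other's group. A *selection* picks at most one option from each group. It *omits* the groups from which it picks none.

Let $\kappa$ be $\min\{1,2\alpha\}$ or $\min\{1,4\alpha\}$. Put $r=1/(2+\kappa)$ and $\Delta=\kappa r/\alpha\ge r$. Then $1+\kappa r$ equals $\lambda_0$ or $\lambda_1$, respectively.

The nodes are the options and $M\ge2$ *terminals* for each group. Join each terminal to the options of its group by edges of length $r$. Join options of different groups by an edge of length $\Delta$ unless they conflict. Let $c$ be the shortest path distance, truncated at $2\Delta$.

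**Lemma 9** *(a) If a selection without conflicts omits $N'$ groups, then $c^*(1)$ is at most $MN'$ plus the number of options.*

*(b) An allocation with $z(h)<1+\kappa r$ yields a selection that omits at most $|\mathcal H|/(M-1)$ groups. It has no conflict if $\kappa=\min\{1,2\alpha\}$, and no strong conflict if $\kappa=\min\{1,4\alpha\}$.*

**PROOF.** (a) Open all options and the terminals of the omitted groups. Allocate the other terminals to their selected options. A path through two selected options has length at most $2r+\alpha\Delta=1$. Every other hub serves only itself, so paths through it have length at most $r+2\alpha\Delta=(1+2\kappa)r\le1$.

(b) A terminal has distance $r$ from the options of its group and at least $2r$ from all other nodes. We have $4r\ge(2+2\kappa)r=1+\kappa r$. So if a group has two terminals that are not hubs, one of them is allocated to an option of the group. Select this option. Every omitted group then has at least $M-1$ hubs among its terminals.

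Suppose that selected options $v,w$ conflict. A path between them with at least two option-to-option edges has length at least $2\Delta$. A path with exactly one such edge must change options inside the group of $v$ or of $w$, so its length is at least $\Delta+2r$. If the conflict is strong, it must do so in both groups, and its length is at least $\Delta+4r$.

The two values of $\kappa$ give $\Delta\le2r$ and $\Delta\le4r$, respectively. In the cases to be excluded we therefore have $c_{vw}=2\Delta$. Then $z(h)\ge2r+2\alpha\Delta=1+\kappa r$, a contradiction. $\square$

**Proposition 10** *For $\lambda<\lambda_0$, a $(\lambda,O(n^{1-\varepsilon}))$-algorithm implies P = NP. For $\lambda<\lambda_1$, a $(\lambda,O(2^{(\log n)^{1-\varepsilon}}))$-algorithm implies NP $\subseteq$ QP.*

**PROOF.** For the first claim, the groups are the $N$ clauses and the options are the occurrences of literals. Complementary literals conflict. By Lemma 9 the gap is at least $(M-1)/(3N)$, and $n\le N(M+3)$. Take $M=N^{\lceil3/\varepsilon\rceil}$.

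For the second claim, let $q\ge2$ be a power of two and take label cover with $Q=25q^4$. Choose a constant integer $\tau$ with $q^\tau\ge2|\Sigma|$. Take a pairwise independent family of $q^{O(1)}$ maps $\psi:\Sigma\to\{1,\dots,q\}$ with uniform values. Let $\mathcal W$ be the multiset of all sets $W=\psi_1^{-1}(1)\cup\dots\cup\psi_\tau^{-1}(1)$.

A random $W\in\mathcal W$ contains a given label with probability at most $\tau/q$. By Chebyshev's inequality,

$$\Pr[W\cap Z=\emptyset]\le(q/|Z|)^\tau<\frac1{2|\Sigma|}\qquad\text{for all }Z\subseteq\Sigma\text{ with }|Z|>q^2.\tag{11}$$

There is one group for each $(e,W)\in E\times\mathcal W$. Its options are the satisfying pairs of $e$ with both labels outside $W$. Two options conflict if they give different labels to a common vertex. In the yes case, $\sigma$ defines a selection without conflicts that omits at most $2\tau N/q$ groups.

In the no case, assume that a selection without strong conflicts omits at most $N/4$ groups. Call an edge *good* if at most half of its groups are omitted. At least half of the edges are good.

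An edge has $|\Sigma|$ satisfying pairs. So for each good edge $e$, one pair $\sigma_e$ is selected on a subfamily $\mathcal W_e$ that makes up at least a fraction $1/(2|\Sigma|)$ of $\mathcal W$. Let $Z_e$ be the set of labels that lie in no member of $\mathcal W_e$. It contains both labels of $\sigma_e$, and $|Z_e|\le q^2$ by (11).

For good edges $e,e'$ at a vertex $x$ we claim that

$$\sigma_{e'}(x)\in Z_e\quad\text{or}\quad\sigma_e(x)\in Z_{e'}.$$

Otherwise some $W\in\mathcal W_e$ contains $\sigma_{e'}(x)$ and some $W'\in\mathcal W_{e'}$ contains $\sigma_e(x)$. The options selected in $(e,W)$ and $(e',W')$ are then in strong conflict.

By averaging, every nonempty set of good edges at $x$ contains an edge $e$ such that $\sigma_{e'}(x)\in Z_e$ for at least half of its members $e'$. Apply this three times, each time to the edges still remaining. We obtain a list of at most $3q^2$ labels that contains $\sigma_e(x)$ for all but at most one eighth of the good edges at $x$.

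Thus at least three quarters of the good edges, and at least $3/8$ of all edges, have a satisfying pair in their lists. This contradicts $(3q^2)^2/Q=9/25<3/8$.

Take $M=q|\Sigma|$. By Lemma 9, $(2\tau+1)NM/q$ hubs suffice in the yes case, while $N(M-1)/4$ are needed in the no case. The gap is $\Omega(q)$ and $n\le\nu^{O(\log q)}$. Let $\log_2q=\lceil\log\nu\rceil^{C}$ for an integer $C>1/\varepsilon$. Then the reduction is quasi-polynomial and $(\log n)^{1-\varepsilon}=o(\log q)$. $\square$

### 4.2 Networks with many radii

Fix $r\in(0,1/2)$ and put $R_u=(\frac12-u)/\alpha$ for $0<u\le r$. Note that $R_u\ge R_r>0$ and $g_r(u)=u+R_u+R_r$.

A *block network* has the following form.

- The nodes are partitioned into *blocks*. Each block has a *level* $u\in(0,r]$, and each node is a *terminal* or a *core node*.
- Inside a block of level $u$ there are *short edges* of length $u$. Every terminal has a core neighbor.
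- Any two core nodes, of levels $u$ and $u'$, are joined by a *long edge* of length at least $R_u+R_{u'}$. Equality holds unless stated otherwise.

The costs are the shortest path distances. The identity

$$u+\alpha(R_u+R_{u'})+u'=1\tag{12}$$

shows that core hubs may serve their neighbors along short edges, as long as their long edges have the standard length.

Let $\omega(k)=u$ if $k$ is a terminal of level $u$, and let $\omega(k)=0$ for core nodes. If $k,k'$ lie in different blocks of levels $u,u'$, then

$$c_{kk'}\ge\omega(k)+R_u+R_{u'}+\omega(k').\tag{13}$$

This follows by considering the first and the last long edge of a path, which may coincide.

Given an allocation, a terminal $j$ of level $u$ is *remote* if $c(j,h(j))\ge g_r(u)$. Any path from $j$ that uses a long edge has length at least $g_r(u)$. So a terminal that is not remote reaches its hub along short edges only.

We call $j$ *$\theta$-local* if $h(j)$ lies in its block and

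$$c(j,h(j))+\alpha\,\omega(h(j))\ge(1+\theta)u.$$

By (13), two $(1+\alpha)$-local terminals $j,j'$ in different blocks of level $u$ satisfy

$$d_{jj'}\ge2(2+\alpha)u+2\alpha R_u=1+(2+2\alpha)u.\tag{14}$$

**Lemma 11** *Take a row of Table 1, let $r=r_0$, and let the levels be $u_i=t_0+i(r_0-t_0)/T$ for $i=1,\dots,T$. Suppose that at each level $u$ one of the following holds:*

*(i) there are two remote terminals;*

*(ii) there are two $\theta$-local terminals in different blocks, and $z(h)\ge1+\kappa u$.*

*Then $z(h)\ge\lambda^*-1/(\alpha T)$.*

**PROOF.** Write $f,g$ for $f_{r_0},g_{r_0}$. On an interval of length $(r_0-t_0)/T$, the function $g$ changes by at most $1/(2\alpha T)$. We use Lemma 5(a) throughout.

If (ii) holds at $u_T$, then $z(h)\ge\lambda^*$. If (i) holds at $u_1$, then $z(h)\ge2g(u_1)$, and the claim follows from $2g(t_0)=f(t_0)+g(t_0)\ge\lambda^*$.

Otherwise there is an index $i$ with (ii) at $u_i$ and (i) at $u_{i+1}$. Let $j'$ be a remote terminal of level $u_{i+1}$. One of the two $\theta$-local terminals of level $u_i$, say $j$, lies in a block that does not contain $h(j')$. By (13),

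$$d_{jj'}\ge(1+\theta)u_i+\alpha(R_{u_i}+R_r)+g(u_{i+1})=f(u_i)+g(u_{i+1})\ge\lambda^*-\frac1{2\alpha T}.\qquad\square$$

### 4.3 Stretch below $\lambda_2$

**Proposition 12** *For $\lambda<\lambda_2$, a $(\lambda,o(\log n))$-algorithm implies P = NP.*

**PROOF.** For $\alpha>1/2$, take row I and the levels of Lemma 11, with a constant $T$ such that $\lambda<\lambda_2-1/(\alpha T)$. For $\alpha\le1/2$, take $T=1$ and the single level $r=1/(2+2\alpha)$.

In both cases put $\kappa=2+\min\{2\alpha,1\}$ and $\delta_u=u\min\{2,1/\alpha\}$. Then $1+\kappa r=\lambda_2\le2$. This implies $\alpha\delta_r=(\kappa-2)r\le1-2r$, and hence $\delta_u\le2R_r$ for all levels.

*Construction.* From the same formula take a set cover instance and a label cover instance with $Q=9$. We may assume $N=|X|\ge16$. At each level there is one block for each $x\in X$. It consists of

- terminals $(x,\xi)$ for $\xi\in U$;
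- *set nodes* $(x,a,S)$ for $a\in\Sigma$ and $S\in\mathcal S$, each with the list $\{a\}$;
- *pair nodes* $(x,\Lambda)$ for the two-element sets $\Lambda\subseteq\Sigma$, each with the list $\Lambda$.

Set nodes and pair nodes form the core. Short edges join $(x,a,S)$ to $(x,\xi)$ if $\xi\in S$, and to $(x,\Lambda)$ if $a\in\Lambda$.

Two core nodes of the same level $u$ *clash* if their vertices form an edge of $E$ and their lists contain no satisfying pair. Their long edge then has length $2R_u+\delta_u$.

*Yes case.* In every block open all pair nodes, and the nodes $(x,\sigma(x),S)$ for the sets $S$ of a cover of size $k_0$. Allocate each terminal to an adjacent open set node. Allocate each remaining set node $(x,a,S)$ to a pair node whose list contains $a$ and $\sigma(x)$.

Every hub that serves another node has $\sigma(x)$ in its list. Hence, of two clashing hubs, one serves only itself. Paths through such a pair have length at most $u+2\alpha R_u+\alpha\delta_u\le1$. All other paths have length at most $1$ by (12). Thus $c^*(1)\le TN(k_0+|\Sigma|^2)=O(Nk_0)$.

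*No case.* Let $|\mathcal H|\le\frac18\eta Nk_0\log\nu$, and fix a level $u$. At least $7N/8$ of its blocks contain at most $\eta k_0\log\nu$ hubs. In such a block, collect the set $S$ of each hub $(x,a,S)$, and one set containing $\xi$ for each hub $(x,\xi)$. These sets do not cover $U$. So the block has a terminal that is neither a hub nor adjacent to one. Fix one such *witness* per block.

If two witnesses are remote, (i) holds. Assume that at most one is remote, and discard it. The hub of every other witness lies in its block. It is a pair node or a terminal at distance at least $2u$, or a set node at distance at least $3u$. So these witnesses are $1$-local. They are $(1+\alpha)$-local unless their hub is a pair node.

If two of them are $(1+\alpha)$-local, then (14) gives $z(h)\ge1+\kappa u$. Otherwise at least $7N/8-2\ge3N/4$ witnesses use pair nodes of their own blocks. By (L), two of these pair nodes, say $k$ and $k'$, clash. We claim that $c_{kk'}\ge2R_u+\delta_u$. Consider any path between them.

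- If it has at least two long edges, its length is at least $2R_u+2R_r\ge2R_u+\delta_u$.
- If it has one long edge and at least two short edges, its length is at least $2R_u+2u\ge2R_u+\delta_u$.
- If it has one long edge and at most one short edge, the lists at the ends of the long edge are subsets of the lists of $k$ and $k'$. These ends clash, so the edge has length $2R_u+\delta_u$.

It follows that $z(h)\ge4u+\alpha(2R_u+\delta_u)=1+\kappa u$.

Thus (i) or (ii) holds at every level, with $\theta=1$. For $\alpha>1/2$, Lemma 11 gives $z(h)>\lambda$. For $\alpha\le1/2$, case (i) gives $z(h)\ge2g_r(r)=6r\ge2$, and case (ii) gives $z(h)\ge1+\kappa r=2$. The gap is $\Omega(\log\nu)$, and $n$ is polynomial in $\nu$. $\square$

### 4.4 Stretch below $\lambda_3$

We need an instance on which covering twice is hard. The next lemma follows the layering idea of [5], in a form that gives a gap of order $\log\log n$.

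**Lemma 13** *For each integer $\ell\ge2$, the formula can be transformed in time $\nu^{2^{O(\ell)}}$ into an integer $p_0$ and a graph with layers $L_0,L_1,L_2$. Edges join consecutive layers, and every node of $L_0\cup L_1$ has a neighbor in the next layer. Moreover:*

- *In the yes case, at most $p_0$ nodes of $L_1$ dominate $L_0$, and at most $p_0$ nodes of $L_2$ dominate $L_1$.*
- *In the no case, for each $D\subseteq L_2$ with $|D|\le\ell p_0/32$, some node of $L_0$ has no path of two edges to $D$.*

**PROOF.** *Step 1: a set system, as in [15].* Take label cover with $Q=2\ell^2+1$, and let $N=|X|$. We need a family $\mathcal W$ of subsets of $\Sigma$ with the following property: for any disjoint $A,A'\subseteq\Sigma$ of size at most $\ell$, some member avoids $A$ and contains $A'$.

A random subset works for a given pair with probability at least $4^{-\ell}$, and there are at most $(|\Sigma|+1)^{2\ell}$ pairs. Greedy search over all subsets therefore finds a family of size $2^{O(\ell)}$.

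Let $U=E\times\mathcal W$. The family $\mathcal S$ has a set $S(x,a)$ for each vertex $x$ and label $a$. For $e=(x,y)$, the element $(e,W)$ lies in $S(x,a)$ if $\pi_e(a)\in W$, and in $S(y,a')$ if $a'\notin W$. Every element lies in some set. Also $|U|\le qN$ for an integer $q$ with $2\le q\le2^{O(\ell)}$.

In the yes case, the $N$ sets $S(x,\sigma(x))$ cover $U$.

In the no case, consider at most $\ell N/4$ sets. They define lists of labels, and at least three quarters of the vertices have at most $\ell$ labels. By (L) there is an edge $e=(x,y)$ between such vertices where the image under $\pi_e$ of the list of $x$ misses the list of $y$. Some $W\in\mathcal W$ avoids the former and contains the latter. Then $(e,W)$ is uncovered.

*Step 2: a hypergraph, by a simple form of the method of [6].* Take a second label cover instance $(X',E',\Sigma')$ with $Q=2q^2+1$. Let

$$Y=X'\times\{1,\dots,q\}^{\Sigma'}.$$

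For an edge $e=(x,y)$, choose for every $a\in\Sigma'$ either a point $(x,w)$ with $w(a)=1$ or a point $(y,w)$ with $w(\pi_e(a))=1$. Every set of points chosen in this way is a hyperedge.

In the yes case, the $|Y|/q$ points $(x,w)$ with $w(\sigma(x))=1$ meet all hyperedges.

In the no case, let $Y'\subseteq Y$ with $|Y'|\le|Y|/8$. At least three quarters of the vertices $x$ have at most half of their points in $Y'$. Give such a vertex the list of all labels $a$ for which $Y'$ contains every $(x,w)$ with $w(a)=1$. If the list has $s$ labels, then $(1-1/q)^s\ge1/2$, so $s\le q$.

By (L), some edge has no satisfying pair in its lists. For this edge, all choices above can be made outside $Y'$. Hence $Y'$ misses a hyperedge.

*Step 3: the layers.* Let $L_2=Y\times\mathcal S$ and $L_1=Y\times U$. Join $(v,S)$ to $(v,\xi)$ for $\xi\in S$. Let $L_0$ consist of all pairs $(I,\varphi)$, where $I$ is a hyperedge and $\varphi:I\to U$. Join $(I,\varphi)$ to $(v,\varphi(v))$ for each $v\in I$. Put $p_0=|Y|N$. Hyperedges have at most $|\Sigma'|=2^{O(\ell)}$ points, which gives the time bound.

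In the yes case, the product of the hitting set from Step 2 with $U$ dominates $L_0$. It has $|Y||U|/q\le p_0$ nodes. The product of $Y$ with the cover from Step 1 dominates $L_1$.

In the no case, call $v\in Y$ *full* if the sets $S$ with $(v,S)\in D$ cover $U$. A full point needs more than $\ell N/4$ nodes of $D$, so at most $|Y|/8$ points are full. Some hyperedge $I$ therefore has no full point. For each $v\in I$, let $\varphi(v)$ be an element left uncovered at $v$. Then $(I,\varphi)$ has no path of two edges to $D$. $\square$

**Proposition 14** *For $\lambda<\lambda_3$, a $(\lambda,O(1))$-algorithm implies P = NP, and a $(\lambda,o(\log\log n))$-algorithm implies NP $\subseteq$ QP.*

**PROOF.** Take row II or III and the levels of Lemma 11, with a constant $T$ such that $\lambda<\lambda_3-1/(\alpha T)$. Each level has three blocks. A block is a copy of the graph from Lemma 13, together with an *apex* adjacent to all of $L_2$. These are the short edges. The terminals are the nodes of $L_0$.

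In the yes case, open the apex and the two dominating sets in each block. Every node is then a hub or is joined to a core hub by a short edge. By (12), $c^*(1)\le3T(2p_0+1)\le9Tp_0$.

In the no case, let $|\mathcal H|\le\ell p_0/32$ and consider a block of level $u$. Move each of its hubs in $L_0\cup L_1$ along edges, layer by layer, to $L_2$. Together with the hubs already in $L_2$, this gives a set $D$.

By Lemma 13, some terminal $j$ has no path of two edges to $D$. So $j$ is not a hub, and no core hub lies within two short edges of $j$. If $j$ is not remote, its hub lies in its block. It is then a terminal at distance at least $2u$ or a core node at distance at least $3u$. In both cases $j$ is $(1+\alpha)$-local.

Among the three such terminals of a level, two are remote or two are $(1+\alpha)$-local. By (14), Lemma 11 applies and gives $z(h)>\lambda$.

The gap is at least $\ell/(288T)$. A large constant $\ell$ proves the first claim. For $\ell=\lceil\log\log\nu\rceil$, the reduction is quasi-polynomial and $\log\log n=O(\ell)$. This proves the second claim. $\square$

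## 5 Consequences for USApHCP

We now use the rounding of Section 3 inside the binary search of [10]. Define

$$\rho=\min\Big\{\frac4{2-\alpha+\alpha^2},\ \frac{16+4\alpha}{7+\alpha+3\alpha^2+\alpha^3}\Big\}.$$

The first term increases for $\alpha\le1/3$ and the second decreases for $\alpha\ge1/3$. Both equal $9/4$ at $\alpha=1/3$, so $\rho\le9/4$.

**Theorem 15** *Fix a rational $\alpha\in(0,1]$.*

*(a) An allocation with at most $2p$ hubs and $z(h)\le\lambda_3z^*(p)$ can be found in polynomial time.*

*(b) Let $C\ge1$ and $\lambda<\lambda_3$ be constants. Unless P = NP, no polynomial algorithm always finds an allocation with at most $Cp$ hubs and $z(h)\le\lambda z^*(p)$.*

*(c) An allocation with $p$ hubs and $z(h)\le\rho\,z^*(p)$ can be found in polynomial time.*

**PROOF.** (a) Sort those values $c_{ik}+\alpha c_{km}+c_{mj}$ that are feasible cover radii. One of them is $z^*(p)$. Accept a value $\beta$ if the algorithm of Proposition 8 opens at most $2p$ hubs. Every $\beta\ge z^*(p)$ is accepted. Binary search finds an accepted value that is first in the list or has a rejected predecessor. This value is at most $z^*(p)$.

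(b) Run such an algorithm for $p=1,\dots,n$, and return the first allocation with $z(h)\le\lambda\beta$. It is found no later than $p=c^*(\beta)$. This gives a $(\lambda,C)$-algorithm for HCoP, and Proposition 14 applies.

(c) We try all values $\beta$ and all roots, and keep the best output with at most $p$ hubs. So we may assume that $\beta=z^*(p)=1$ and that the root comes from an optimal solution, as in Proposition 2.

Redefine $F_j$ as the set of all valid balls containing $j$, and $\mu_j$ as their largest radius. Then (9) and (10) still hold, with $\theta=1+\alpha$.

Each $F_j$ contains a ball of the optimal solution, so step (2) of Cluster($t$) opens at most $p$ hubs. If $J\ne V$, then $t<r$ and the root lies in no $F_j$ with $j\in J$. In that case step (2) opens at most $p-1$ hubs, which leaves room for $k^*$.

First take $t=r$. By (10), $z(h)\le2f_r(r)=2+2\alpha r$. Each hub $i$ lies in a valid ball of radius $\mu_i$, so (1) gives $\alpha c_{ii'}\le1-(1-\alpha)\mu_i$ for every node $i'$. Hence also $z(h)\le1+(3+\alpha)r$.

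Next take $t=(1-r)(1-\alpha)/(1+\alpha^2)$. Then $f_r(t)=g_r(t)=2(1-r)/(1+\alpha^2)$. By (9) and (10), $z(h)\le4(1-r)/(1+\alpha^2)$.

The last bound decreases in $r$, and the first two increase. The values at the two crossing points are the two terms of $\rho$. $\square$

For $\alpha=1$ we have $\lambda_3=\rho=5/3$. Thus the ratio of Chen et al. [3] cannot be improved.

**Corollary 16** *Unless P = NP, the best polynomial-time approximation ratio for metric USApHCP with $\alpha=1$ is exactly $5/3$. This remains true if $Cp$ hubs may be opened, for any constant $C\ge1$.*

Table 2 gives the bounds for $\alpha=1$ and for the discount factors tested in [10].

| $\alpha$ | $\lambda_0$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\rho$ |
|---|---|---|---|---|---|
| 0.25 | 1.200 | 1.333 | 2.000 | 2.081 | 2.207 |
| 0.5 | 1.333 | 1.333 | 2.000 | 2.065 | 2.149 |
| 0.75 | 1.333 | 1.333 | 1.818 | 1.901 | 1.927 |
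| 1 | 1.333 | 1.333 | 1.600 | 1.667 | 1.667 |

Table 2: Thresholds for HCoP and the guarantee $\rho$ for exactly $p$ hubs

Note that $\lambda_3>2$ for $0<\alpha<(\sqrt5-1)/2$. For $\alpha=0$, USApHCP is the $p$-center problem, which has a $2$-approximation [11]. Unless P = NP, discount factors in this range are therefore strictly harder to approximate than both extremes $\alpha=0$ and $\alpha=1$.

## 6 Conclusion and Outlook

For metric single allocation hub covering, one linear program yields the hub factors $O(\log n)$, $O(\log\log n)$ and $2$. Unless NP $\subseteq$ QP, it reaches each of them at the smallest possible stretch, for every fixed rational discount factor in $(0,1]$. Unless P = NP, the best ratio for USApHCP is $\lambda_3$ if twice as many hubs are allowed, and it is $5/3$ for $\alpha=1$ with exactly $p$ hubs.

Three questions remain open. For $0<\alpha<1$ and exactly $p$ hubs, we only place the best ratio in the interval $[\lambda_3,\rho]$. For $\alpha<1/2$ and $\lambda_0\le\lambda<\lambda_1$, we exclude polylogarithmic hub factors but do not determine the correct order. Finally, it would be desirable to prove Theorem 1(c) under P $\ne$ NP alone.
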